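# THE LEAST RANK OF THE k-MEANS HESSIAN

Claude

*Autonomous unpublished manuscript*

The central limit theorem for k-means clustering in $\mathbb R^d$ assumes that a $kd\times kd$ matrix of second derivatives is nonsingular. Under the other hypotheses of that theorem, and for $k,d\ge2$, the rank of the matrix is shown to be at least $\max(d,\,kd^{-Cd})$. Distributions with Lipschitz densities are constructed for which those hypotheses hold and the rank is at most $d+C(\log k)^5+Ckd^{-cd}$. Here $c$ and $C$ are absolute constants. In these examples the sample centres converge only at rate $n^{-1/4}$ along each null direction.

*Key words and phrases.* k-means clustering, singular Hessian, nonstandard rates, Voronoi diagram, neighbourly polytope.

**1. Introduction.** This paper determines, up to constants and a logarithmic term, how badly the nonsingularity assumption in the central limit theorem of Pollard (1982) can fail.

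For a probability measure $P$ on $\mathbb R^d$ and a vector of centres $\mathbf a=[a_1,\dots,a_k]$, put $W(\mathbf a)=P\min_j\|x-a_j\|^2$. Let $W_n$ be the same criterion for the empirical measure of $n$ independent observations. Write $\boldsymbol\mu$ and $\mathbf b_n$ for minimizers of $W$ and $W_n$, with matching labels. Pollard, extending work of Hartigan (1978) on the line, assumed that

(i) $\boldsymbol\mu$ is unique apart from the order of its centres;

(ii) $P$ has a finite second moment;

(iii) $P$ has a continuous density $f$;

(iv) $f(x)\le g(\|x\|)$ for some $g$ with $\int_0^\infty r^dg(r)\,dr<\infty$.

Let $p_i$ be the mass of the Voronoi cell of $\mu_i$, let $F_{ij}$ be the face shared by cells $i$ and $j$, let $r_{ij}=\|\mu_i-\mu_j\|$, and let $\sigma$ denote surface measure. The second derivative $\Gamma$ of $W$ at $\boldsymbol\mu$ is nonnegative definite, with blocks

$$
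\begin{aligned}
\Gamma_{ii}&=2p_iI-2\textstyle\sum_{j\ne i}r_{ij}^{-1}\sigma[F_{ij}f(z)(z-\mu_i)(z-\mu_i)'],\\
\Gamma_{ij}&=2r_{ij}^{-1}\sigma[F_{ij}f(z)(z-\mu_i)(z-\mu_j)'].
\end{aligned}\tag{1}
$$

(Pollard's equation (6) prints $\Gamma_{ij}$ with the opposite sign. The sign above is the one that follows from his equation (7).) He proved that $n^{1/2}(\mathbf b_n-\boldsymbol\mu)$ is asymptotically normal if $\Gamma$ is nonsingular, and he wondered how much this last assumption really adds.

It adds nothing for strictly log-concave densities on a bounded interval (Antos, Györfi and György, 1005), but it is not automatic. Serinko and Babu (1992) treated singular cases on the line, where the double exponential distribution gives the rate $n^{-1/4}$. Radchenko (2008) analysed two clusters in the plane for which the rates $n^{-1/4}$ and $n^{-1/2}$ occur together. Rotational symmetry also creates null directions, at most $d(d-1)/2$ of them, at the cost of (i). Copies of such examples can be placed far apart, but each copy adds at least $d$ to the rank. I know of no earlier study of how small the rank can be when there are many clusters.

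Let $\rho(k,d)$ be the least rank of $\Gamma$ compatible with (i)–(iv). The theorem in Section 3 shows that, for $k,d\ge2$,

$$
\max(d,\;kd^{-Cd})\;\le\;\rho(k,d)\;\le\;d+C(\log k)^5+Ckd^{-cd}.\tag{2}
$$

In a fixed dimension, therefore, optimality forces $\Gamma$ to be nonsingular on a positive fraction of the $kd$ directions, however large $k$ is. That fraction decays like $\exp(-\Theta(d\log d))$. When $\log k=o(d^{1/5})$, the least rank is $(1+o(1))d$, asymptotically the same as for a single cluster. In the examples, no linear function of $\mathbf b_n$ whose coefficient vector lies outside the range of $\Gamma$ converges at rate $n^{-1/2}$.

A count of parameters argues against such examples. Each pair of cells places $d(d-1)/2$ linear constraints on $\Gamma$, and in total these far outnumber the parameters of a matrix of low rank. The construction gets around this by using points equidistant from many centres. Mass placed at such a point can couple all of those centres through a matrix of rank one. The lower bound reverses the picture. Low rank forces most cells to touch a small set of cells in many independent directions, and a packing argument limits the number that can do so.

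Several ingredients are borrowed. The centres are built from Carathéodory's neighbourly curve (see Gale, 1963) and the codes of Gilbert (1952), whose large distance is used as in the frameproof codes of Boneh and Shaw (1998). The sampling step follows Dasgupta et al. (2009) and Langberg and Schulman (2010). The packing argument uses the ordering of Gonzalez (1985), and charges points in the manner of Yao (1982) and of Callahan and Kosaraju (1995).

As in (1), measures act as linear functionals and a set stands for its indicator. The arrow $\rightsquigarrow$ means convergence in distribution. The letters $c$ and $C$ denote positive absolute constants whose values may change.

**2. The geometry of the faces.** The first lemma reduces the construction of a distribution to the construction of a matrix. The next two build the matrix, and the fourth is the packing bound.

Fix distinct centres $\mu_1,\dots,\mu_k$. Put $\nu_{ij}=(\mu_j-\mu_i)/r_{ij}$, $S_{ij}=I-2\nu_{ij}\nu_{ij}'$ and $S_{ii}=I$. Then $S_{ij}(z-\mu_j)=z-\mu_i$ for $z\in F_{ij}$. With $M=\Gamma/2$ and $B_{ij}=M_{ij}S_{ij}$, formula (1) becomes

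$$
B_{ij}=r_{ij}^{-1}\sigma[F_{ij}f(z)(z-\mu_i)(z-\mu_i)']\quad(j\ne i),\qquad \textstyle\sum_{j=1}^kB_{ij}=p_iI.\tag{3}
$$

The *open face* consists of the points of $F_{ij}$ that lie in no third cell. Let $\mathscr C_{ij}$ be the set of matrices $r_{ij}^{-1}\sigma[g(z)(z-\mu_i)(z-\mu_i)']$, where $g\ge0$ is a nonzero Lipschitz function with compact support in the open face.

If the open face is nonempty, $\mathscr C_{ij}$ is an open convex cone of symmetric matrices. To see that it is open, replace $g$ by $g(1+e)$, where $e(z)=(z-\mu_i)'E(z-\mu_i)$ and $E$ is small and symmetric. The change in the matrix is linear in $E$, and its inner product with $E\neq0$ is $r_{ij}^{-1}\sigma[ge^2]>0$. The linear map is therefore invertible. The closure of the cone contains $(z-\mu_i)(z-\mu_i)'$ for every $z\in F_{ij}$, so

$$
\mathscr C_{ij}+t(z-\mu_i)(z-\mu_i)'\subseteq\mathscr C_{ij}\qquad\text{for } z\in F_{ij},\ t\ge0.\tag{4}
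$$

Call a symmetric nonnegative definite block matrix $M$ *admissible* if

- $M_{ij}S_{ij}\in\mathscr C_{ij}\cup\{0\}$ for $i\ne j$, and
- each *row sum* $\sum_jM_{ij}S_{ij}$ equals $p_iI$ for some $p_i>0$.

Call it *complete* if, in addition, no off-diagonal block vanishes.

LEMMA A. *Let $M$ be admissible, scaled so that $\sum p_i=1$. Then there is a $P$ with a compactly supported Lipschitz density that satisfies* (i)–(iv), *has minimizer $\boldsymbol\mu$, and has $\Gamma=2M$. Moreover*

$$
W(\boldsymbol\mu+\mathbf h)-W(\boldsymbol\mu)=\mathbf h'M\mathbf h+T(\mathbf h)+o(\|\mathbf h\|^3),\tag{5}
$$

*where $T$ is continuous, is positively homogeneous of degree three, and satisfies $T(\mathbf h)\ge\|\mathbf h\|^3$ on the null space of $M$.*

PROOF. For each nonzero block with $i<j$, choose a function $g_{ij}$ representing it. For a small $\eta>0$, place the density

$$
g_{ij}(z)(1-|t|/\eta)^+\quad\text{at } z+t\nu_{ij},\qquad z\in F_{ij}.
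$$

These layers have total mass $O(\eta)$. Add to each cell a Lipschitz bump of radius $\eta$, with mass and position chosen to give the cell mass $p_i$ and mean $\mu_i$. The bump lies within $O(\eta)$ of $\mu_i$. This defines $P$, and (ii)–(iv) hold.

Let $\mathbf a=\boldsymbol\mu+\mathbf h$. When $\eta$ and $\mathbf h$ are below fixed thresholds, each bump is served by its own centre and each layer by one of its two centres. On a layer,

$$
\|z+t\nu_{ij}-a_i\|^2-\|z+t\nu_{ij}-a_j\|^2=\kappa_{ij}\,(t-\tau_{ij}(z)).
$$

Here $\kappa_{ij}=2r_{ij}+O(\|\mathbf h\|)$ and $\tau_{ij}=\ell_{ij}/r_{ij}+O(\|\mathbf h\|^2)$ are smooth in $\mathbf h$, with

$$
\ell_{ij}(z)=h_i'(z-\mu_i)-h_j'(z-\mu_j).
$$

Moving the centres with the partition held fixed raises $W$ by $\sum p_i\|h_i\|^2$. Reassigning the points with $t$ between $0$ and $\tau_{ij}$ then lowers it by $\sum_{i<j}\kappa_{ij}\sigma[g_{ij}(\tau_{ij}^2/2-\chi_\eta(\tau_{ij}))]$, where

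$$
\chi_\eta(\tau)=\int_0^{|\tau|}(|\tau|-t)\min(t/\eta,1)\,dt .
$$

Admissibility gives $\mathbf h'M\mathbf h=\sum p_i\|h_i\|^2-\sum_{i<j}r_{ij}^{-1}\sigma[g_{ij}\ell_{ij}^2]$. Hence

$$
W(\mathbf a)-W(\boldsymbol\mu)=\mathbf h'M\mathbf h+R(\mathbf h)+\textstyle\sum_{i<j}\kappa_{ij}\sigma[g_{ij}\chi_\eta(\tau_{ij})],\tag{6}
$$

where $R$ is smooth, does not depend on $\eta$, and satisfies $|R(\mathbf h)|\le K\|\mathbf h\|^3$. The function $\chi_\eta$ is nonnegative, increases as $\eta$ decreases, and equals $|\tau|^3/(6\eta)$ for $|\tau|\le\eta$. For fixed $\eta$, expansion (5) follows.

If $\mathbf h'M\mathbf h\ge\frac12\sum p_i\|h_i\|^2$, then (6) is positive for small nonzero $\mathbf h$, uniformly in $\eta$. Otherwise $\sum r_{ij}^{-1}\sigma[g_{ij}\ell_{ij}^2]\ge\frac12\sum p_i\|h_i\|^2$, and Hölder's inequality gives

$$
\textstyle\sum_{i<j}\kappa_{ij}\sigma[g_{ij}|\tau_{ij}|^3]\ge K'\|\mathbf h\|^3
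$$

for small $\mathbf h$, with $K'>0$. Fix $\eta_0$ with $K'/(6\eta_0)\ge K+1$. Then fix $\varepsilon<\frac12\min r_{ij}$ so small that the preceding estimates hold, and $|\tau_{ij}|\le\eta_0$ on the support of $g_{ij}$, whenever $\max\|h_i\|\le\varepsilon$. In the second case (6) is then at least $\|\mathbf h\|^3$ for all small $\eta\le\eta_0$. This proves the bound on $T$, and shows that $\boldsymbol\mu$ is the only minimizer in a neighbourhood independent of $\eta$.

If no relabelling of $\mathbf a$ lies in that neighbourhood, some $\mu_i$ is farther than $\varepsilon$ from every $a_j$. Then $W(\mathbf a)\ge p_i\varepsilon^2/8$ for small $\eta$, whereas $W(\boldsymbol\mu)=O(\eta)$. Thus (i) holds once $\eta$ is small enough. □

LEMMA B. *A complete admissible matrix of rank $\rho$ for $k$ centres in $\mathbb R^{m}$ yields one of rank $\rho+d-m$ in $\mathbb R^d$, for every $d\ge m$.*

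PROOF. Scale so that $\sum p_i=1$, and embed the centres in $\mathbb R^m\times\mathbb R^{d-m}$. The faces become $F_{ij}\times\mathbb R^{d-m}$. Multiply $g_{ij}$ by a radial, compactly supported, Lipschitz probability density in the new coordinates. Choose its covariance $v_{ij}I$ so that $v_{ij}r_{ij}^{-1}\sigma[g_{ij}]=p_ip_j$. With the $p_i$ unchanged, the new matrix is the direct sum of the old one and $d-m$ copies of the rank one matrix $(p_ip_j)$. □

LEMMA C. *Let $s$ be a sufficiently large integer, let $d=4s$, and suppose $d<k\le s^{s/20}$. Then some set of $k$ centres in $\mathbb R^d$ has a complete admissible matrix of rank at most $d^5$.*

PROOF. *The centres.* Let $q=\lfloor s^{1/4}\rfloor$, and take the $q$ angles $2\pi j/q$ as an alphabet. A word of length $s$ has at most $2^sq^{s/2}$ words within Hamming distance $s/2$. Greedy selection therefore gives at least $(\sqrt q/2)^s\ge s^{s/20}$ words, any two differing in more than $s/2$ places. Keep $k-d$ of them.

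Put $\gamma(t)=(\cos t,\sin t,\cos2t,\sin2t)$, and send each word $(a_1,\dots,a_s)$ to $(\gamma(a_1),\dots,\gamma(a_s))\in\mathbb R^d$. Call these points the *inner* centres. Their coordinates lie in $[-1,1]$, and distinct inner centres satisfy

$$
\|x\|^2=2s,\qquad \|x-y\|^2>(s/2)(16/q^2)\ge8\sqrt s.\tag{7}
$$

The remaining $d$ centres are the *outer* centres $o_m=2\sqrt s\,e_m$, where $e_m$ is the $m$th coordinate vector. For $z$ near the origin, the nearest centres are the inner ones that maximize $z'x$.

*The faces.* All open faces are nonempty. There are three kinds.

For angles $a,b$, define $\zeta(a,b)\in\mathbb R^4$ by the identity in $t$

$$
(1-\cos(t-a))(1-\cos(t-b))=\text{constant}-\zeta(a,b)'\gamma(t).
$$

The vector $\zeta(a,b)$ is symmetric in $a,b$, and for fixed $b$ it is an affine function of $\gamma(a)$. For inner centres $x,y$ with words $(a_l),(b_l)$, put

$$
z_{xy}=\theta\,(\zeta(a_1,b_1),\dots,\zeta(a_s,b_s)),
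$$

with $\theta>0$ small. An inner centre maximizes the inner product with $z_{xy}$ exactly when its $l$th letter is $a_l$ or $b_l$ for every $l$. A third word agrees with each of the two in fewer than $s/2$ places, so it fails this test. Thus $z_{xy}$ lies in the open face between $x$ and $y$ when $x\ne y$.

For an inner centre $x$, the point $z=x+te_m$ is equidistant from $x$ and $o_m$ when

$$
t=\frac{6s-4\sqrt s\,x_m}{4\sqrt s-2x_m}\in[\sqrt s,\,2\sqrt s].
$$

Any other inner centre $y$ has $\|z-y\|^2-t^2\ge\|x-y\|^2-4t>0$, by (7). The other outer centres are also farther from $z$, because $t>2$ makes $z_m$ its strictly largest coordinate. So $x+te_m$ lies in the open face between $x$ and $o_m$.

Finally, a large multiple of $e_l+e_m$ lies in the open face between $o_l$ and $o_m$.

*Matrices with prescribed range.* For the moment, index matrices and take row sums over the inner centres only. Regard a vector as a field that assigns an element of $\mathbb R^d$ to each inner centre.

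For a position $l$ and a letter $a$, let $Y$ be the set of inner centres with letter $a$ in position $l$. Within the $l$th copy of $\mathbb R^4$, the vectors $z$ with $z'\gamma(a)>z'\gamma(b)$ for all other letters $b$ form a nonempty open cone. Choose four short, linearly independent vectors from this cone, and adjoin $z=0$. Each of these five points lies in the closed cell of every $x\in Y$. In all there are at most $5sq$ pairs $(Y,z)$.

Let $\mathscr F$ be any vector space of real functions on the inner centres that contains the constants. Let $\Pi_Y$ be the orthogonal projection of $\mathbb R^Y$ onto the restrictions of these functions. Define a matrix $K^{\mathscr F}$ by

$$
K^{\mathscr F}_{xy}=\sum_{(Y,z):\ x,y\in Y}\bigl(1+\Pi_Y(x,y)\bigr)(z-x)(z-y)'.
$$

It has four properties.

(a) It is nonnegative definite, with rank at most $5sq\dim\mathscr F$. Indeed each term is nonnegative definite, and its range consists of the fields $Y(x)\varphi(x)(z-x)$ with $\varphi\in\mathscr F$.

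(b) Its range contains every field whose coordinates belong to $\mathscr F$. The range of a sum of nonnegative definite matrices is the sum of their ranges. Subtracting the field for $z=0$ from the other four gives the fields $Y(x)\varphi(x)z$, and these $z$ span the $l$th copy of $\mathbb R^4$. Now sum over letters and positions.

(c) For $x\ne y$, the matrix $K^{\mathscr F}_{xy}S_{xy}$ is a nonnegative combination of matrices $(z-x)(z-x)'$ with $z\in F_{xy}$. This holds because the entries of a projection are at least $-1$.

(d) Its row sums do not depend on $\mathscr F$. Since $\Pi_Y$ fixes constants, the row sum at $x$ is $\sum_{(Y,z):\,x\in Y}(|Y|+1)(z-x)(z-x)'$.

*The inner blocks.* For all inner $x,y$, including $x=y$, define

$$
J_{xy}=(z_{xy}-x)(z_{xy}-y)'+\theta_1\bigl(\|x-y\|^2I-(x-y)(x-y)'\bigr).
$$

If $\theta_1>0$ is small and $x\ne y$, then $J_{xy}S_{xy}\in\mathscr C_{xy}$, since it is produced by a small radial bump centred at $z_{xy}$.

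The matrix $J$ is symmetric. Each of its columns is a field with coordinates in the space $\mathscr F_1$ of polynomials of degree at most two. By (b), the range of $J$ lies in that of $K^{\mathscr F_1}$. We may therefore fix $\varepsilon>0$ for which $K^{\mathscr F_1}+\varepsilon J$ is nonnegative definite. The inner part of $M$ will be

$$
M^{\rm in}=K^{\mathscr F_1}+\varepsilon J+K^{\mathscr F_2},
$$

with $\mathscr F_2$ still to be chosen. By (c) and (4), $M^{\rm in}_{xy}S_{xy}\in\mathscr C_{xy}$ for $x\neq y$. By (d), its row sums $R_x$, which are symmetric matrices, are already determined.

*The outer blocks.* For each inner $x$, the open convex cone $\sum_m\mathscr C_{xo_m}$ contains $I$. Otherwise, separation would give a symmetric $E\ne0$ with $\operatorname{tr}E\le0$ and $(z-x)'E(z-x)\ge0$ on every face $F_{xo_m}$. The $m$th open face contains a point $x+te_m$, so $v'Ev\ge0$ for all $v$ near $e_m$. The trace condition then forces $e_m'Ee_m=0$ for every $m$. Each $e_m$ is thus a local minimum of the quadratic form, which gives $Ee_m=0$ and hence $E=0$.

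For large $p$ we can consequently write

$$
pI-R_x=\textstyle\sum_mB_{xo_m},\qquad B_{xo_m}\in\mathscr C_{xo_m}.
$$

Set $M_{xo_m}=B_{xo_m}S_{xo_m}$, with $M_{o_mx}$ its transpose. Every inner row sum of $M$ now equals $pI$.

Let $\mathscr F_2$ be spanned by the constants and the $d^3$ entries of $M_{xo_1},\dots,M_{xo_d}$, regarded as functions of $x$. By (b), every column of the inner-by-outer part of $M$ lies in the range of $M^{\rm in}$.

Between distinct outer centres, take any nonzero blocks of the required form. Define each outer diagonal block to make its row sum equal $p'I$. Because of the range inclusion, $M$ is nonnegative definite as soon as the generalized Schur complement of $M^{\rm in}$ is. That complement is $p'I$ plus a fixed symmetric matrix, so any large $p'$ will do.

Thus $M$ is complete and admissible. By (a) and the range inclusion, its rank is at most

$$
5sq(\dim\mathscr F_1+\dim\mathscr F_2)+d^2\le5sq(d^2+d^3+1)+d^2\le d^5.\qquad\square
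$$

For the last lemma, take any finite set of centres in $\mathbb R^d$, $d\ge2$, and a subset $H$, whose members will be called *anchors*. An open ball is *empty* if it contains no centre. Put $\alpha=1/(4\sqrt d)$. Say that a centre $x\notin H$ is *pinned* if, for each unit vector $v$, some empty ball has both $x$ and an anchor on its boundary, and its inward unit normal $\nu$ at $x$ satisfies $|\nu'v|\ge\alpha$.

LEMMA D. *At most $d^{Cd}|H|$ centres are pinned.*

PROOF. In this proof "few" means at most $d^{Cd}$. A product of a bounded number of such counts is again few. An empty ball of radius $R$, with inward unit normal $\nu$ at a boundary point $x$, satisfies

$$
\|w-x\|^2\ge2R\,\nu'(w-x)\quad\text{for every centre } w.\tag{8}
$$

For a pinned $x$, let $h$ be a nearest anchor, and put $\delta=\|x-h\|$ and $u=(x-h)/\delta$. Each ball in the definition has radius at least $\delta/2$, and its midpoint lies in the closed cell of $x$. By convexity the cell contains $x+t\nu/2$ for $0\le t\le\delta$.

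Choose $d$ normals in turn, each time taking $v$ orthogonal to the earlier ones. This places in the cell a simplex of volume at least $(\alpha t/2)^d/d!$, within distance $t$ of $x$. Cells have disjoint interiors. Comparison of volumes gives the following, whenever $\Lambda$ is at most a fixed power of $d$:

$$
\text{a ball of radius }\Lambda t\text{ contains few pinned centres with }\delta\ge t.\tag{9}
$$

It remains to control the number of scales. For each pinned $x$, take the ball supplied by $v=u$. Write $R$ for its radius, $\nu$ for its normal, and $g_0$ for its anchor. I shall charge $x$ to an anchor in such a way that each anchor receives few charges.

*Case 1: $\nu'u\le-\alpha$.* Inequality (8) with $w=h$ gives $\delta\le\|x-g_0\|\le2R\le\delta/\alpha$. Charge $x$ to $g_0$. Divide the centres so charged into few classes, such that within a class the unit vectors from $g_0$ differ by at most $\alpha/2$.

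Let $x$ be the member of a class farthest from $g_0$. The inward normal of its ball at $g_0$ has inner product $\|x-g_0\|/(2R)\ge\alpha$ with the unit vector towards $x$. Applying (8) at $g_0$, any member $\tilde x$ of the class has

$$
\|\tilde x-g_0\|\ge\alpha R\ge\alpha\|x-g_0\|/2.
$$

Hence $\tilde\delta\ge\alpha^2\|x-g_0\|/2$. By (9) the class has few members.

*Case 2: $\nu'u\ge\alpha$.* Since $\nu'(g_0-x)\ge0$, we have $\|g_0-h\|\ge\alpha\delta$. Among the distances from $h$ to other anchors, let $\lambda$ be the least that is at least $\alpha\delta/8$. Then $\lambda\le\|g_0-h\|\le2R+\delta\le4R$.

List the anchors so that each is as far as possible from the set of its predecessors, and let $r(g)$ be that distance. These distances are nonincreasing. Every anchor therefore lies within $\lambda/3$ of the set consisting of the first anchor and those with $r(g)\ge\lambda/3$. In that set, choose representatives for $h$ and for an anchor at distance $\lambda$ from $h$. They are distinct and at most $5\lambda/3$ apart. The later of the two, $g$, satisfies

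$$
\lambda/3\le r(g)\le5\lambda/3,\qquad\|g-h\|\le4r(g).\tag{10}
$$

Charge $x$ to $g$.

Among the centres so charged, those with $\delta\ge\alpha\lambda/80$ have $\delta\ge\alpha r(g)/150$ and lie within $28r(g)/\alpha$ of $g$. They are few, by (9).

Divide the others into few classes, such that within a class the anchors $h$ differ by at most $r(g)/2$ and the vectors $u$ by at most $\alpha/4$. In a given class, let $\tilde x$ have the largest distance $\tilde\delta$ from $H$, and let $x$ be any member. By (10), $\|h-\tilde h\|<\tilde\lambda$. The definition of $\tilde\lambda$ then gives $\|h-\tilde h\|<\alpha\tilde\delta/8$. In particular $\|x-\tilde x\|\le3\tilde\delta$.

Suppose that $\delta<\alpha\tilde\delta/8$. From $\tilde x-x=\tilde\delta\tilde u+(\tilde h-h)-\delta u$ we get

$$
\|\tilde x-x\|\le2\tilde\delta,\qquad \nu'(\tilde x-x)\ge\alpha\tilde\delta/2 .
$$

Then (8) and (10) give $\tilde\delta\ge\alpha R/4\ge\alpha\lambda/16\ge\alpha\tilde\lambda/80$, which has been excluded. Every member therefore has $\delta\ge\alpha\tilde\delta/8$, and (9) shows that the class has few members. □

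**3. The main theorem.** Lemmas A to C supply the examples. A sampling argument connects Lemma D with the rank.

THEOREM. *There are absolute constants $c,C>0$ for which the following hold whenever $k,d\ge2$.*

(a) *Every $P$ on $\mathbb R^d$ that satisfies* (i)–(iv) *has*
$$\operatorname{rank}\Gamma\ge\max(d,\;kd^{-Cd}).$$

(b) *Some $P$ with a compactly supported Lipschitz density satisfies* (i)–(iv) *and has*
$$\operatorname{rank}\Gamma\le d+C(\log k)^5+Ckd^{-cd}.$$

(c) *For the $P$ constructed in* (b), *$n^{1/4}(\mathbf b_n-\boldsymbol\mu)\rightsquigarrow\boldsymbol\xi$, where $\boldsymbol\xi$ takes values in the null space of $\Gamma$ and is not concentrated on any proper subspace of it.*

PROOF. (a) Since $P$ has a density, the optimal centres are distinct and each $p_i$ is positive (Graf and Luschgy, 2000, Theorem 4.1). Use the notation of (3). All the $B_{ij}$, including $B_{ii}=M_{ii}$, are nonnegative definite, and $M_{ji}=S_{ij}B_{ij}$.

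If $M_{ii}v=0$, nonnegative definiteness of $M$ forces $M_{ji}v=0$ for every $j$. Then (3) gives $p_iv=0$. So $M_{ii}$ is nonsingular, and the rank $\rho$ of $M$ is at least $d$.

Give the range of $M$ the norm $|\mathbf x|=\sum_j\|x_j\|$. Choose a basis $\mathbf e^1,\dots,\mathbf e^\rho$ of vectors of norm one that maximizes the absolute determinant (an Auerbach basis). By Cramer's rule, the coefficients of any $\mathbf x$ in the range are at most $|\mathbf x|$ in absolute value. The weights $y_j=\sum_m\|e^m_j\|$ therefore satisfy

$$
\textstyle\sum_jy_j=\rho,\qquad\|x_j\|\le y_j|\mathbf x|.
$$

Apply this with $x_j=M_{ji}v$, for a unit vector $v$. Here $|\mathbf x|=\sum_j\|B_{ij}v\|\le\sum_j\operatorname{tr}B_{ij}=dp_i$, so

$$
v'B_{ij}v\le d\,p_i\,y_j\quad\text{for all } i,j.\tag{11}
$$

Call $i$ *light* if $y_i\le1/(2d)$. At least $k-2d\rho$ indices are light. For these, (3) and (11) give $\sum_{j\ne i}v'B_{ij}v\ge p_i/2$.

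Let $N(i,v)$ be the set of $j\ne i$ for which some $z\in F_{ij}$ has $|v'(z-\mu_i)|\ge2\alpha\|z-\mu_i\|$. Any other $j\ne i$ has $v'B_{ij}v\le\operatorname{tr}B_{ij}/(4d)$, so those indices contribute at most $p_i/4$ in total. By (11),

$$
\textstyle\sum_{j\in N(i,v)}y_j\ge1/(4d)\quad\text{for every light } i\text{ and unit } v.\tag{12}
$$

Take an $\alpha$-net of the unit sphere with at most $(9\sqrt d)^d$ points, and put $L=4d\log(2(9\sqrt d)^d)$. Make each $\mu_j$ an anchor, independently, with probability $\min(1,Ly_j)$. The expected number of anchors is at most $L\rho$.

Fix a light $i$. By (12), the anchors miss $N(i,v)$ with probability at most $e^{-L/(4d)}$. With probability at least $1/2$ they therefore meet $N(i,v)$ for every $v$ in the net. Each $z\in F_{ij}$ is the midpoint of an empty ball with $\mu_i$ and $\mu_j$ on its boundary. On this event, then, $\mu_i$ is either an anchor or pinned. Taking expectations in Lemma D,

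$$
(k-2d\rho)/2\le(d^{Cd}+1)L\rho .
$$

This proves (a), with a larger $C$.

(b) By Lemma A it suffices to find an admissible matrix of the stated rank. Let $k_0$ be a large absolute constant.

If $d<k_0$, the identity matrix will do, for large enough $C$. If $d\ge k_0>k$, take the coordinate vectors of $\mathbb R^k$ as centres. All their open faces are nonempty, and any nonzero off-diagonal blocks of the required form give a complete admissible matrix when the $p_i$ are large. Lemma B gives rank at most $d+k_0^2$.

Now suppose $d,k\ge k_0$. Put $s_1=\lfloor d/4\rfloor$ and $k_1=\lfloor s_1^{s_1/20}\rfloor$. If $k\le k_1$, Lemma C applies with $s=\min(s_1,\lceil\log_2k\rceil)$, and Lemma B gives rank at most $d+(4s)^5$.

If $k>k_1$, divide the $k$ centres into $\lceil k/k_1\rceil$ groups of nearly equal size. Apply Lemmas C and B to each group, with $s=s_1$. Translate the groups so far apart that the compact supports of all the $g_{ij}$ remain in open faces. The direct sum of the matrices is admissible, and its rank is at most $(2k/k_1)(d+d^5)\le Ckd^{-cd}$.

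(c) The vector $\mathbf b_n$ is consistent (Pollard, 1981). Lemma B of Pollard (1982) expands the empirical part of $W_n$ to first order and does not require nonsingularity. Together with (5), it gives, for any $\mathbf h_n=o_p(1)$,

$$
W_n(\boldsymbol\mu+\mathbf h_n)-W_n(\boldsymbol\mu)=\mathbf h_n'M\mathbf h_n+T(\mathbf h_n)-n^{-1/2}\mathbf Z_n'\mathbf h_n+o_p(\|\mathbf h_n\|^3+n^{-1/2}\|\mathbf h_n\|).\tag{13}
$$

Here $\mathbf Z_n\rightsquigarrow\mathbf Z$, a centred normal vector. Its covariance is nonsingular because $P$ has a density.

By (5), $W(\boldsymbol\mu+\mathbf h)-W(\boldsymbol\mu)$ is at least a positive multiple of $\|\mathbf h\|^3$ near zero. Since $W_n(\mathbf b_n)\le W_n(\boldsymbol\mu)$, it follows that $\mathbf u_n=n^{1/4}(\mathbf b_n-\boldsymbol\mu)$ is $O_p(1)$, and then that $\mathbf u_n'M\mathbf u_n=O_p(n^{-1/4})$.

Write $\mathscr N$ for the null space of $M$. For a fixed $\mathbf u\in\mathscr N$, use (13) to compare $\mathbf b_n$ with $\boldsymbol\mu+n^{-1/4}\mathbf u$:

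$$
T(\mathbf u_n)-\mathbf Z_n'\mathbf u_n\le T(\mathbf u)-\mathbf Z_n'\mathbf u+o_p(1).
$$

For any subsequential limit $(\boldsymbol\xi,\mathbf Z)$ of $(\mathbf u_n,\mathbf Z_n)$, the vector $\boldsymbol\xi$ therefore lies in $\mathscr N$ and attains the maximum in

$$
T^*(\mathbf Z)=\max_{\mathbf u\in\mathscr N}\{\mathbf Z'\mathbf u-T(\mathbf u)\}.
$$

The function $T^*$ is finite and convex, hence differentiable almost everywhere. So $\boldsymbol\xi=\nabla T^*(\mathbf Z)$ almost surely, and the whole sequence converges in distribution.

Suppose $\mathbf w'\boldsymbol\xi=0$ almost surely for some nonzero $\mathbf w\in\mathscr N$. Then $T^*$ is constant along lines parallel to $\mathbf w$. This contradicts $T^*(t\mathbf w)\ge t\|\mathbf w\|^2-T(\mathbf w)$. □

Changing the estimator does not remove the slow rate in (c). Let $\mathbf w$ lie outside the range of $\Gamma$, and choose $\mathbf z$ with $\mathbf w'\nabla T^*(\mathbf z)\ne0$. Multiply the density by $1+n^{-1/2}\psi$, where $\psi$ is bounded, is supported on the bumps of Lemma A, and has $P$-integral zero and first moment $z_i/2$ on the $i$th bump. This subtracts $n^{-1/2}\mathbf z'\mathbf h$ from (5). As in the proof of (c), the population minimizer moves by $n^{-1/4}(\nabla T^*(\mathbf z)+o(1))$. The perturbed samples are contiguous to the original ones, so no estimator of $\mathbf w'\boldsymbol\mu$ has error $o_p(n^{-1/4})$ under both sequences.

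Two limitations remain. First, the constants are poor, and (b) says nothing in low dimensions. In the plane a direct argument does better than (a): by the four colour theorem some $k/4$ cells share no edges, and their nonsingular diagonal blocks give rank at least $k/2$. That argument fails for $d\ge3$, where all cells can be mutually adjacent. Second, the densities in (b) have a crease along each face, which is what overcomes the cubic term $R$ in (6). I do not know whether smooth densities can give equally small rank.

EXAMPLE. For two clusters the least rank is exactly $d$. Take centres $\pm e_1$ with $p_1=p_2=\frac12$. On the hyperplane between them, let $g$ be a radial, compactly supported Lipschitz function of total mass $\frac12$, whose normalized version has identity covariance. Then $B_{12}=I/4$, and Lemma A gives a distribution satisfying (i)–(iv) with

$$
\Gamma=\tfrac12\begin{pmatrix}I&S\\S&I\end{pmatrix},\qquad S=I-2e_1e_1'.
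$$

The null vectors $[h,-Sh]$ correspond to the $d$ ways of shifting or tilting the boundary. None of these motions changes $W$ to second order.

## REFERENCES

ANTOS, A., GYÖRFI, L. and GYÖRGY, A. (2005). Individual convergence rates in empirical vector quantizer design. *IEEE Trans. Inform. Theory* **51** 4013–4022.

BONEH, D. and SHAW, J. (1998). Collusion-secure fingerprinting for digital data. *IEEE Trans. Inform. Theory* **44** 1897–1905.

CALLAHAN, P. B. and KOSARAJU, S. R. (1995). A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM* **42** 67–90.

DASGUPTA, A., DRINEAS, P., HARB, B., KUMAR, R. and MAHONEY, M. W. (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.* **38** 2060–2078.

GALE, D. (1963). Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* **7** 225–232.

GILBERT, E. N. (1952). A comparison of signalling alphabets. *Bell System Tech. J.* **31** 504–522.

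GONZALEZ, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* **38** 293–306.

GRAF, S. and LUSCHGY, H. (2000). *Foundations of Quantization for Probability Distributions.* Lecture Notes in Math. **1730**. Springer, Berlin.

HARTIGAN, J. A. (1978). Asymptotic distributions for clustering criteria. *Ann. Statist.* **6** 117–131.

LANGBERG, M. and SCHULMAN, L. J. (2010). Universal ε-approximators for integrals. *Proc. 21st ACM-SIAM Symp. Discrete Algorithms* 598–607.

POLLARD, D. (1981). Strong consistency of k-means clustering. *Ann. Statist.* **9** 135–140.

POLLARD, D. (1982). A central limit theorem for k-means clustering. *Ann. Probability* **10** 919–926.

RADCHENKO, P. (2008). Mixed-rates asymptotics. *Ann. Statist.* **36** 287–309.

SERINKO, R. J. and BABU, G. J. (1992). Weak limit theorems for univariate k-mean clustering under a nonregular condition. *J. Multivariate Anal.* **41** 273–296.

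YAO, A. C. (1982). On constructing minimum spanning trees in k-dimensional spaces and related problems. *SIAM J. Comput.* **11** 721–736.
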